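# Sharp Capacity Bounds for Rule Lists over Arbitrary Antecedents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much rule lists can overfit when all we know about their antecedents is how deep the search for an optimal list can go. Let $L$ be the largest number of rules, including the default, in a rule list whose rules each capture at least one observation. We prove that the VC dimension of rule lists lies between $L$ and $2L-1$, whatever the number or form of the antecedents, and that every value in this range occurs. The proof extends the equivalent points bound of CORELS from pairs of observations to pairs of sets, and then applies a discrete form of the Borsuk–Ulam theorem. More generally, for every $r$, any $rL$ observations contain $r$ disjoint nonempty sets that meet exactly the same antecedents, and $rL$ is optimal. We obtain generalization bounds in terms of $L$ alone, and an approximate search that is singly exponential in $L$.

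## 1. Introduction

A certificate of optimality is a statement about training data. CORELS (Angelino et al., 2018) certifies that a rule list is the best that can be assembled from a given set of antecedents. What this says about new data depends on how many labelings those antecedents could have fit equally well. The usual bounds answer by counting antecedents, and so they deteriorate as more rules are mined, even if the new rules are largely redundant.

CORELS contains another measure of an antecedent set. Its support bounds discard any prefix in which a rule captures nothing new, or which leaves nothing for the default rule. These bounds read no labels, and they limit the depth of the prefix tree. This suggests a question: *if no rule list can have more than $L$ rules that each capture something, how many observations can rule lists label arbitrarily?*

The answer is at least $L$, and it can be larger (Figure 1). A linear upper bound is not obvious. Each rule may be chosen from arbitrarily many antecedents, and the order of the rules carries further information. In online learning, the corresponding quantity can be quadratic in $L$.

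> **if** (*city ≠ Bronx*) **then predict** *no*
> **else predict** *yes*
>
> **Figure 1:** Take three observations from three different cities, with the three antecedents of the form (*city ≠ v*). At most two rules in any list capture data, so $L=2$. Lists like this one, together with the two constant lists, realize all eight labelings.

We show that the answer is at most $2L-1$, and that this is exact in the worst case.

Our starting point is the equivalent points bound of CORELS, which says that two observations satisfying the same antecedents must receive the same prediction. We call two *sets* of observations equivalent if they meet the same antecedents. Equivalent sets with opposite labels force a mistake, and they are the only obstacle to a perfect rule list. A data set may have no equivalent points at all, but we prove that any $2L$ observations contain two disjoint equivalent sets.

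## 2. Related Work

Rivest (1987) introduced decision lists and a greedy procedure that finds a consistent list whenever one exists. The second half of our Theorem 2 is his argument.

Ehrenfeucht et al. (1989) bounded the VC dimension of decision lists by writing them as linear threshold functions. This bounds it by the real rank of the antecedent matrix. Rudin et al. (2013) showed that the VC dimension equals the number of antecedents in their setting of association rules. Pellegrina and Vandin (2024) proved the bound $K\log_2(2M)+2$ for lists of length $K$ over $M$ antecedents, and used it to run exact solvers on subsamples. Neither $M$ nor the rank is bounded by any function of $L$ (§5.2).

Rule lists are also nested differences of an intersection-closed class, as studied by Helmbold et al. (1990). Their approach pays separately for each level of nesting, which gives a bound of order $L^2$. Counting ordered sequences of observations improves this to $O(L\log L)$, as we explain in §3.4. We are not aware of an earlier linear bound.

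The parameter $L$ is the order of a largest triangular submatrix with nonzero diagonal. It is called visible rank by Alrabiah and Guruswami (2021) and chain length in constraint satisfaction. Brakensiek and Guruswami (2025) showed that it governs weighted sparsification up to logarithmic factors.

Our results on equivalent sets have two classical relatives. Tverberg (1971) and Lindström (1972) showed that any $(r-1)M+1$ nonempty subsets of an $M$-element set contain $r$ disjoint nonempty subfamilies with equal unions. We obtain the same conclusion from $rL$ subsets. When the antecedents are the complements of the flats of a matroid, our statement follows from the partition theorem of Edmonds (1965). We need no exchange axiom.

Our use of Tucker's lemma is modeled on Matoušek's (2004) proof of Kneser's conjecture and its extension by Ziegler (2002). The passage from prime to composite $r$ follows a strategy of Alon et al. (1986). Frick et al. (2026) relate VC dimension to the topology of the complex of realizable partial labelings, and our proof can be read as bounding the index of that complex for rule lists.

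## 3. The Capacity of Rule Lists

We first fix notation (§3.1) and outline our bounds (§3.2). We then identify the obstacles to a perfect fit (§3.3), show that they are unavoidable (§3.4), and extend the result to more classes (§3.5).

### 3.1 Notation

Let $X$ be a set of $N\ge1$ observations and let $S$ be a set of $M$ antecedents. We identify an antecedent with the set of observations on which it is true. We include in $S$ the always-true antecedent of the default rule.

A rule list $d$ consists of a prefix $d_p$ of $K$ antecedents, each with a label in $\{0,1\}$, followed by a default rule. An observation is *captured* by the first rule whose antecedent contains it. The objective $R(d)$ is the fraction of misclassified observations plus $\lambda K$. The lower bound $b(d_p)$ is the fraction misclassified by the prefix plus $\lambda K$.

For $A\subseteq X$, let
$$\tau(A)=\{s\in S: s\cap A\neq\emptyset\}$$
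be the set of antecedents that *touch* $A$. Note that $\tau(A\cup B)=\tau(A)\cup\tau(B)$, and that $\tau(A)$ is empty only if $A$ is. We call $A$ and $B$ *equivalent* if $\tau(A)=\tau(B)$. For single observations, this is the equivalence of Angelino et al.

A set is *peelable* if it has an ordering $a_1,\dots,a_k$ and antecedents $p_1,\dots,p_k$ such that
$$a_j\in p_j,\qquad a_i\notin p_j\ \text{ for all } i>j .$$
In other words, the $j$-th rule captures $a_j$. Single observations are peelable, and so are subsets of peelable sets.

Let $L(A)$ be the size of a largest peelable subset of $A$. We call $L=L(X)$ the *depth*. We may always take $p_k$ to be the default antecedent, so $L$ is the largest number of rules in a list whose rules each capture an observation. Equivalently, $L-1$ is the length of the longest prefix that passes the lower and upper antecedent support bounds of CORELS at $\lambda=1/N$.

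A set $Y\subseteq X$ is *shattered* if every labeling of $Y$ is produced by some rule list. The VC dimension $V$ is the size of a largest shattered set.

**Lemma 1 (Growth of depth)** *If $A\subseteq A'$ and $\tau(A)\ne\tau(A')$, then $L(A')>L(A)$.*

**Proof** Some antecedent $s$ misses $A$ and contains an observation $a\in A'$. Place $a$, with antecedent $s$, in front of a largest peelable subset of $A$. ∎

### 3.2 Overview of the Bounds

- A labeling can be fit perfectly exactly when it has no equivalent sets with opposite labels. (§3.3, Theorem 2)
- Every shattered set is the union of two peelable sets, and $L\le V\le 2L-1$. (§3.4, Theorem 5)
- The depth determines nothing more about $V$. (§3.4, Proposition 6)
- For $r$ classes, the sharp bound is $rL-1$. (§3.5, Theorem 7)

### 3.3 Equivalent Sets Bound

Given labels, a *conflict* is a pair of nonempty equivalent sets $A$ and $B$ such that all of $A$ has label 1 and all of $B$ has label 0.

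**Theorem 2 (Equivalent sets bound)** *If the observations not captured by a prefix $d_p$ contain $\nu$ pairwise disjoint conflicts, then every rule list $d'$ that starts with $d_p$ satisfies*
$$R(d')\ge b(d_p)+\nu/N .$$
*Conversely, if a labeled set contains no conflict, then some rule list classifies it perfectly.*

**Proof** Let $(A,B)$ be one of the conflicts, and consider the first rule of $d'$ whose antecedent touches $A\cup B$. It touches both $A$ and $B$, so it captures an observation of each label and makes a mistake. The $\nu$ mistakes obtained this way are distinct, and none is counted in $b(d_p)$.

For the converse, let $Y_1$ and $Y_0$ be the observations of each label that remain to be captured. If either is empty, finish with a default rule. Otherwise $\tau(Y_1)\ne\tau(Y_0)$, so some antecedent touches exactly one of them. Append it with that label, remove the observations it captures, and repeat. ∎

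The equivalent points bound is the special case in which each conflict consists of two single observations.

The procedure in the proof either succeeds or stops at a conflict. We can shrink each side of that conflict to a minimal subset touched by the same antecedents. Each member of such a subset lies in an antecedent that contains no other member, so the subset is peelable, and the conflict has at most $2L$ observations. Removing these small conflicts until none remains takes polynomial time. If we remove $\nu$ of them, the minimum number of mistakes lies between $\nu$ and $2L\nu$.

**Corollary 3 (Shattered sets)** *A set is shattered if and only if it has no two disjoint nonempty equivalent subsets.*

**Proof** If it has two such subsets, give them opposite labels. If it does not, no labeling contains a conflict. ∎

### 3.4 Upper Bound on VC Dimension

For intuition, we first see what counting gives. Go through the observations of a rule list from its last rule to its first, and keep an observation whenever it enlarges $\tau$ of those kept so far. By Lemma 1 we keep at most $L$ observations $a_1,a_2,\dots$. The list gives $x$ the same prediction as $a_i$, where $i$ is the first index with $\tau(\{x\})\subseteq\tau(\{a_1,\dots,a_i\})$.

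There are therefore at most $(2N+1)^L$ classifiers. Applying this to a shattered set gives $V=O(L\log L)$. The logarithm comes from recording the order of the kept observations. To remove it, we use the following known result.

**Lemma 4 (Tucker, 1946; Dold, 1983)** *Let $p$ be prime and let $Y$ be a nonempty finite set. Consider the $p$-tuples of pairwise disjoint subsets of $Y$, not all empty, ordered by coordinatewise inclusion. Suppose each tuple has a level in $\{1,\dots,m\}$ and a sign in $\mathbb Z_p$, such that:*

1. *shifting a tuple cyclically by one place preserves its level and adds 1 to its sign;*
2. *comparable tuples of the same level have the same sign.*

*Then $m\ge|Y|$.*

For $p=2$, this is the octahedral form of Tucker's lemma. In general, the chains of tuples form the barycentric subdivision of the $|Y|$-fold join of $\mathbb Z_p$, which is $(|Y|-2)$-connected. The two conditions give an equivariant simplicial map to the $m$-fold join, a free complex of dimension $m-1$. Dold's theorem forbids an equivariant map from a $k$-connected complex to a free complex of dimension at most $k$, so $m\ge |Y|$.

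**Theorem 5 (Capacity bound)** *Every shattered set is the union of two peelable sets. Moreover, for every data set and every set of antecedents,*
$$L\le V\le 2L-1 .$$

**Proof** A peelable set is shattered, since each of its members is captured by a different rule. Thus $V\ge L$.

Let $Y$ be a nonempty shattered set, and consider pairs $(A,B)$ of disjoint subsets of $Y$, not both empty. Every such pair has $\tau(A)\ne\tau(B)$. This follows from Corollary 3 if both sets are nonempty, and it is immediate if one is empty.

Fix any total order $\prec$ on the subsets of $S$, and define
$$\operatorname{level}(A,B)=L(A)+L(B),\qquad
\operatorname{sign}(A,B)=\begin{cases}0&\text{if }\tau(A)\prec\tau(B),\\ 1&\text{if }\tau(B)\prec\tau(A).\end{cases}$$
Every level is at least 1. Exchanging $A$ and $B$ preserves the level and changes the sign, which is condition 1 of Lemma 4.

For condition 2, suppose $A\subseteq A'$ and $B\subseteq B'$, and that the two pairs have the same level. Since $L(\cdot)$ is monotone, $L(A)=L(A')$ and $L(B)=L(B')$. Lemma 1 gives $\tau(A)=\tau(A')$ and $\tau(B)=\tau(B')$, so the signs agree.

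By Lemma 4, some pair has level at least $|Y|$. For this pair,
$$|Y|\le L(A)+L(B)\le |A|+|B|\le |Y| .$$
Hence $A$ and $B$ are peelable and partition $Y$, and $|Y|\le 2L$.

Finally, if $|Y|=2L$, then $L(A)=L(B)=L(X)$. Lemma 1 then gives $\tau(A)=\tau(X)=\tau(B)$, a contradiction. ∎

**Proposition 6 (Tightness)** *For all integers $1\le\ell\le v\le 2\ell-1$, there are observations and antecedents with $L=\ell$ and $V=v$.*

**Proof** Take $v$ observations. Besides the default, let the antecedents be the complements of all sets of $\ell-1$ observations. Given at most $\ell-1$ observations and one further observation $a$, some antecedent contains $a$ and misses the others. Every set of $\ell$ observations is therefore peelable. The first rule of any list leaves at most $\ell-1$ observations, so $L=\ell$.

Among two disjoint nonempty sets, the smaller has at most $\ell-1$ members. Some antecedent misses it and touches the other. By Corollary 3, all $v$ observations are shattered. ∎

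As in Figure 1, this example is a single categorical attribute, with antecedents that are conjunctions of negated clauses.

### 3.5 Equivalent Sets for More Than Two Classes

Suppose there are $r$ classes, and that each rule is asked only to exclude one of them. The proof of Theorem 2 carries over. Such lists can fit every labeling of $Y$ exactly when $Y$ has no $r$ disjoint nonempty equivalent subsets. The next theorem bounds the capacity of these set-valued rule lists.

**Theorem 7 (Capacity bound for $r$ classes)** *Let $r\ge2$. If $Y$ has no $r$ pairwise disjoint nonempty equivalent subsets, then $Y$ is a union of $r$ peelable sets and $|Y|\le rL-1$. This bound is attained for every $r$ and $L$.*

**Proof** See Appendix A. ∎

Theorem 7 can be stated without rule lists. Take any finite closure system in which the empty set is closed, and let the antecedents be the complements of the closed sets. Two sets are then equivalent when they have the same closure, and $L$ is the number of steps in a longest chain of closed sets. Thus, *in a closure system of height $L$, any $rL$ points contain $r$ disjoint nonempty sets with the same closure.*

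## 4. Consequences for CORELS

Throughout this section, $C$ denotes an absolute constant that may change from line to line.

### 4.1 Generalization

The depth can be measured on the training features, without their labels.

**Theorem 8 (Generalization bound)** *Fix a finite or countable set of antecedents. Draw $N$ labeled observations independently from any distribution, and let $L$ be the depth on this sample. With probability at least $1-\delta$, the training error and population error of every rule list differ by at most*
$$C\sqrt{\frac{L+\ln(2/\delta)}{N}} .$$

**Proof** With probability at least $1-\delta$, the largest difference is at most a constant times the empirical Rademacher complexity, plus $C\sqrt{\ln(2/\delta)/N}$ (Bartlett and Mendelson, 2002). A class of VC dimension $V$ on the sample has empirical Rademacher complexity at most $C\sqrt{V/N}$, by chaining with the packing bound of Haussler (1995). Apply Theorem 5. ∎

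If antecedents are mined from the sample, the theorem should be applied to the set of candidates from which they were mined.

Now let $L\ge 2$ be the depth on an entire finite feature space. Distribution-free agnostic learning to excess error $\varepsilon$ has sample complexity $\Theta((V+\ln(1/\delta))/\varepsilon^2)$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). For rule lists over *every* antecedent set, this is therefore $\Theta((L+\ln(1/\delta))/\varepsilon^2)$.

### 4.2 Upper Bound on Prefix Evaluations with Subsampling

Following Pellegrina and Vandin (2024), we can optimize over a subsample. Here the depth controls both the size of the subsample and the size of the search.

**Theorem 9 (Approximate search)** *Given an upper bound $L$ on the depth, $\lambda\ge0$ and $\varepsilon\in(0,1)$, a randomized algorithm finds, with probability at least $0.99$, a rule list whose objective is within $\varepsilon$ of optimal. It reads $O(L/\varepsilon^2)$ observations and evaluates at most $M(C/\varepsilon)^{2L}$ prefixes.*

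**Proof** Sample $n=\lceil CL/\varepsilon^2\rceil$ observations with replacement. Repeated observations do not increase the depth. By Theorem 8, with probability at least $0.99$, sampling changes the objective of every rule list by at most $\varepsilon/2$. It suffices to optimize exactly on the sample.

Use the equivalent support bound of CORELS, keeping one best prefix for each set of uncaptured observations. Order the queue by the lower bound $b$. This is Dijkstra's algorithm on the uncaptured sets, so each set is expanded at most once and has fewer than $M$ children.

Let $U$ be an uncaptured set and let $A$ be a largest peelable subset of $U$. By Lemma 1, $\tau(A)=\tau(U)$, and this set contains no antecedent of the prefix. Hence
$$U=\{x:\tau(\{x\})\subseteq\tau(A)\}.$$
So $U$ is determined by at most $L$ sampled observations. There are at most $\sum_{j\le L}\binom nj\le(en/L)^L\le(C/\varepsilon)^{2L}$ such sets. ∎

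### 4.3 Finding Equivalent Sets

Tucker's lemma does not supply an efficient algorithm. With twice as many observations, random labels do.

**Proposition 10 (Finding equivalent sets)** *Among any $4L-1$ observations, two disjoint nonempty equivalent sets can be found in expected time polynomial in $L$ and $M$.*

**Proof** By Theorem 5 and the Sauer–Shelah lemma, rule lists produce at most $\sum_{j\le2L-1}\binom{4L-1}{j}=2^{4L-2}$ labelings. This is half of all labelings. On uniformly random labels, the procedure in Theorem 2 therefore stops at a conflict with probability at least $1/2$. ∎

## 5. Examples

We compare Theorem 5 with what can be obtained from linear algebra (§5.1 and §5.2), matroids (§5.3), and mistake bounds (§5.4).

### 5.1 Conjunctions of Categorical Attributes

Suppose attribute $j$ has $q_j$ values, and the antecedents are all conjunctions of at most $w$ clauses. Choose a reference value for each attribute. Every antecedent is a linear combination of conjunctions that use no reference value, and the number of these is
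$$D=\sum_{|T|\le w}\ \prod_{j\in T}(q_j-1).$$
A rule list is the sign of a linear combination of its antecedents, so $V\le D$.

On the full contingency table, the $D$ observations with at most $w$ non-reference values are peelable, in decreasing order of the number of such values. Thus $L=V=D$, and here the classical argument is already sharp.

The six ProPublica attributes of Angelino et al. have $2,5,2,2,2,4$ values. With $w=2$ we get $L\le V\le 58$, compared with about 122 mined antecedents.

### 5.2 Many Antecedents and Small Depth

Let $X$ be a finite group, and let the antecedents be the complements of left cosets of subgroups. Every nonempty uncaptured set is a coset, so each rule that captures something at least halves it. Hence $L\le1+\log_2|X|$ and $V\le1+2\log_2|X|$.

For $J$ binary features, this covers all parity tests and gives $V\le2J+1$. Their antecedent matrix has real rank $2^J$.

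Changing the features does not rescue the linear argument. Let $X$ be a projective plane of order $q$, with the complements of lines as antecedents. Then $L=3$, so $V\le5$. Every line is the positive region of a rule list, and representing all lines by halfspaces requires dimension $\Omega(\sqrt q)$ (Alon et al., 2016).

### 5.3 Peelable Sets Need Not Form a Matroid

Take observations $a,b,c,d$ and antecedents $abcd$, $bcd$, $cd$, $abd$, $abc$. The sequence $c,b,a$ is peelable. The set $\{c,d\}$ is also peelable, but it cannot be enlarged, because no antecedent meets $\{a,c,d\}$ or $\{b,c,d\}$ in exactly one observation. The augmentation property behind matroid partitioning thus fails already on four observations.

### 5.4 Online Learning

The linear bound does not extend to adversarial sequences.

**Proposition 11 (Quadratic lower bound on mistakes)** *There are antecedents of depth $L$ for which every deterministic online learner can be forced to make $L(L-1)/2$ mistakes on a sequence consistent with a rule list.*

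**Proof** Let the feature space be $\mathbb R^L\setminus\{0\}$, with the complements of linear subspaces as antecedents. The peelable sets are the linearly independent sets, so the depth is $L$.

The adversary maintains subspaces $\mathbb R^L=W_1\supseteq W_2\supseteq\dots\supseteq W_L$, all but the first initially zero. Labeling $x$ by the parity of the largest $j$ with $x\in W_j$ defines a rule list. In phase $j=2,\dots,L$, the adversary grows $W_j$ to dimension $L-j+1$ inside $W_{j-1}$, which has dimension $L-j+2$.

In each round it presents a point $x\in W_{j-1}$ outside every proper subspace of $W_{j-1}$ spanned by earlier points. It announces the label opposite to the learner's prediction. If that label is the parity of $j$, it replaces $W_j$ by $\operatorname{span}(W_j,x)$. Otherwise it changes nothing.

No earlier label changes. Indeed, if an earlier point $y\notin W_j$ entered the new span, then $x$ would lie in $\operatorname{span}(W_j,y)$, which we excluded. Every round is a mistake and adds at most one dimension, and there are $L(L-1)/2$ dimensions to add. ∎

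## 6. Conclusion and Future Work on Bounds

The depth allowed by the support bounds of CORELS determines the VC dimension of rule lists to within a factor of two, and the factor cannot be improved.

Our bounds concern lists of unrestricted length. When regularization forces a length $K$ with $K\log M$ much smaller than $L$, bounds based on length remain better. We also give no efficient way to compute $L$. Any upper bound can be used in its place, such as the rank of the antecedent matrix over any field.

We leave two questions open. The first is whether equivalent sets can be found in polynomial time among exactly $2L$ observations. The second is whether rule lists with real-valued predictions have pseudo-dimension $O(L)$.

## Appendix A. Proof of Theorem 7 (Capacity Bound for $r$ Classes)

The induction removes antecedents, so in this appendix we do not require the always-true antecedent. We assume only that every observation is touched by some antecedent.

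Call a set *$r$-balanced* if it can be partitioned into $r$ equivalent parts. The empty set is balanced. In a nonempty balanced set, all parts are nonempty. We prove the following statement for all $r\ge1$ and all antecedent sets.

> $P(r)$: If $x\in Y$ and $Y\setminus\{x\}$ has no nonempty $r$-balanced subset, then $Y$ is a union of $r$ peelable sets.

Every set is 1-balanced, so the hypothesis of $P(1)$ forces $Y=\{x\}$, which is peelable. Now let $r=pt$ with $p$ prime, and assume $P(t)$. For $A\subseteq Y$, let $\rho(A)$ be the largest size of a union of $t$ peelable subsets of $A$.

**The largest balanced subset.** Suppose $E$ and $F$ are $t$-balanced, with parts $E_i$ and $F_i$. The sets $E_i\cup(F_i\setminus E)$ partition $E\cup F$. Each is touched by exactly $\tau(E)\cup\tau(F)$, because $\tau(F_i\cap E)\subseteq\tau(E)=\tau(E_i)$. So $E\cup F$ is $t$-balanced.

Every $A$ therefore has a unique maximal $t$-balanced subset $Z(A)$. Define
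$$\kappa(A)=\tau(Z(A)),\qquad Q(A)=A\setminus Z(A),\qquad S_A=S\setminus\kappa(A).$$
Maximality of $Z(A)$ gives two facts.

(a) Every observation of $Q(A)$ is touched by an antecedent in $S_A$. Otherwise we could add it to one part of $Z(A)$.

(b) No nonempty subset of $Q(A)$ is $t$-balanced with respect to $S_A$. Otherwise we could add its parts to the parts of $Z(A)$.

**An analogue of Lemma 1.** We claim that if $A\subseteq A'$ and $\rho(A)=\rho(A')$, then
$$\kappa(A')=\kappa(A)\quad\text{and}\quad Q(A')=Q(A).\tag{1}$$

Suppose first that some $a\in A'\setminus A$ is touched by an antecedent in $S_A$. By (a) and (b), we can apply $P(t)$ to $Q(A)\cup\{a\}$ with antecedent set $S_A$ and distinguished observation $a$. This covers $Q(A)\cup\{a\}$ by $t$ sets that are peelable using $S_A$.

Also take $t$ peelable subsets of $Z(A)$ whose union has size $\rho(Z(A))$. The antecedents in $S_A$ miss $Z(A)$. Placing the $i$-th set of the first kind in front of the $i$-th set of the second kind therefore gives a peelable set. Hence
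$$\rho(A')\ge\rho(Z(A))+|Q(A)|+1>\rho(A),$$
where the last inequality holds because subsets of peelable sets are peelable. This is a contradiction.

Thus $\tau(A'\setminus A)\subseteq\kappa(A)$. It follows that $Z(A)\cup(A'\setminus A)$ is $t$-balanced and is touched by exactly $\kappa(A)$.

Conversely, let $E\subseteq A'$ be $t$-balanced. The antecedents in $S_A$ touch $A'$ only inside $Q(A)$, so $E\cap Q(A)$ is $t$-balanced with respect to $S_A$. By (b) it is empty. Therefore $Z(A')=Z(A)\cup(A'\setminus A)$, which proves (1).

**Levels and signs.** Let $(A_0,\dots,A_{p-1})$ be pairwise disjoint subsets of $Y$, not all empty. Give this tuple the level $\sum_i\rho(A_i)\ge1$. Define its *type* to be the sequence of the $p$ pairs $(\kappa(A_i),Q(A_i))$. We define the sign in two cases.

If the entries of the type are not all equal, then its $p$ cyclic shifts are distinct, because $p$ is prime. Fix one representative in each such orbit of types. The sign is the shift that carries the representative to the given type.

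If the entries are all equal, then the sets $Q(A_i)$ are equal and disjoint, hence empty. Each $A_i$ is then $t$-balanced, and all are touched by the same antecedents. Their union is a nonempty $r$-balanced set, so it contains $x$. The sign is the index $i$ with $x\in A_i$.

In both cases, a cyclic shift preserves the level and adds 1 to the sign.

Now take two comparable tuples of the same level. Since $\rho$ is monotone, they have the same value of $\rho$ in each coordinate, and so by (1) they have the same type. In the first case, the type determines the sign. In the second case, $x$ lies in the same coordinate of both tuples. So the signs agree.

By Lemma 4, some tuple has $\sum_i\rho(A_i)\ge|Y|$. Its sets partition $Y$, and each is a union of $t$ peelable sets. This proves $P(r)$.

**The size bound and its tightness.** Let $Y$ be a nonempty set as in Theorem 7. By $P(r)$, it can be partitioned into $r$ peelable sets, so $|Y|\le rL$. If equality held, each part would have depth $L$. By Lemma 1, each would then be equivalent to $X$, contrary to the hypothesis. Thus $|Y|\le rL-1$.

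For tightness, take $rL-1$ observations and the antecedents of Proposition 6, namely the complements of all sets of $L-1$ observations. As shown there, the depth is $L$. Among any $r$ disjoint nonempty sets, one has at most $L-1$ members. Some antecedent misses that set and touches another, so the sets are not all equivalent. ∎

## References

N. Alon, P. Frankl, and L. Lovász. The chromatic number of Kneser hypergraphs. *Transactions of the AMS*, 298, 1986.

N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. In *COLT*, 2016. arXiv:1503.07648.

O. Alrabiah and V. Guruswami. Visible rank and codes with locality. In *APPROX/RANDOM*, 2021.

E. Angelino, N. Larus-Stone, D. Alabi, M. Seltzer, and C. Rudin. Learning certifiably optimal rule lists for categorical data. *JMLR*, 18, 2018.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

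J. Brakensiek and V. Guruswami. Redundancy is all you need. In *STOC*, 2025. arXiv:2411.03451.

A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemporary Mathematics*, 19, 1983.

J. Edmonds. Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards*, 69B, 1965.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

F. Frick, K. Hosseini, and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5, 1990.

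B. Lindström. A theorem on families of sets. *Journal of Combinatorial Theory A*, 13, 1972.

J. Matoušek. A combinatorial proof of Kneser's conjecture. *Combinatorica*, 24, 2004.

L. Pellegrina and F. Vandin. Scalable rule lists learning with sampling. In *KDD*, 2024. arXiv:2406.12803.

R. Rivest. Learning decision lists. *Machine Learning*, 2, 1987.

C. Rudin, B. Letham, and D. Madigan. Learning theory analysis for association rules and sequential event prediction. *JMLR*, 14, 2013.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

A. W. Tucker. Some topological properties of disk and sphere. In *Proceedings of the First Canadian Mathematical Congress*, 1946.

H. Tverberg. On equal unions of sets. In *Studies in Pure Mathematics*. Academic Press, 1971.

G. M. Ziegler. Generalized Kneser coloring theorems with combinatorial proofs. *Inventiones Mathematicae*, 147, 2002.
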